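# Convex Charts for Geodesics and Fréchet Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fréchet mean can be computed together with its geodesics by minimizing one discretized energy in a chart. We ask when the chart can be chosen so that this problem is convex. On a Riemannian manifold this is always possible locally, and a geodesic segment lies in such a chart exactly when it has no self-intersections and no conjugate points. For spheres, rotation groups, unitary groups and Grassmannians we give an explicit chart of optimal radius. Negative curvature obstructs convexity, even though it makes the mean unique. In every dimension, no such chart contains a hyperbolic ball of radius 5, and in the hyperbolic plane three data points suffice to rule one out. For Finsler manifolds even the local answer depends on the dimension: convex charts exist on every surface, but can fail to exist in every dimension from three on.

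**Keywords:** Riemannian Manifolds, Finsler Manifolds, Fréchet Mean, Hidden Convexity

## 1 Introduction

A Fréchet mean does not depend on coordinates, but the problem solved to find it does. Let $a_1,\dots,a_N$ be data on a Riemannian manifold, with weights $w_i>0$, and let $G$ be the metric matrix in a chart. The *GEORCE-FM* algorithm of Rygaard, Hauberg and Markvorsen [1] finds the mean $y$ and the connecting geodesics at once by minimizing

$$E_T=\sum_{i=1}^N w_i\sum_{t=0}^{T-1}L(x_{t,i},\,x_{t+1,i}-x_{t,i}),\qquad x_{0,i}=a_i,\quad x_{T,i}=y, \tag{1}$$

where $L(x,u)=u^\top G(x)u$. The function $TE_T$ discretizes $\mathcal E=\sum_iw_i\int_0^1L(\gamma_i,\dot\gamma_i)\,\mathrm dt$.

Eq. (1) is generally not convex, and [1] recommends restarts to detect non-global minima. However, the chart is ours to choose. *Is there a chart in which Eq. (1) is a convex program, and how much of the manifold can it cover?*

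**In this paper**, we determine which geodesics lie in such a chart (Theorem 2). We find the optimal radius of such a chart on the standard compact matrix manifolds (Theorem 3), and determine it up to absolute constants on all nonpositively curved symmetric spaces (Theorem 5). We then show that local existence extends to all Finsler metrics in dimension two and in no higher dimension (Theorem 6).

## 2 Background and related work

**A chart** is a diffeomorphism from an open set $U\subseteq\mathcal M$ onto a *convex* open set $\Omega\subseteq\mathbb R^d$, and we identify $U$ with $\Omega$. Manifolds are connected, of dimension $d\ge2$, and metrics and charts are smooth. We write $H=G^{-1}$, with directional derivatives $H_\xi$ and $H_{\xi\xi}$. The symbol $\preceq$ denotes the semidefinite order, and $B(o,R)$ is an open geodesic ball.

**Uniqueness of the mean** is classically obtained from curvature comparison [2–4]. It holds for all data on a complete simply connected manifold of nonpositive curvature. These results use convexity along geodesics, which are themselves unknowns in Eq. (1). We ask for convexity along straight coordinate lines.

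**Hidden convexity** is known for many particular metrics. The function $(H,u)\mapsto u^\top H^{-1}u$ is jointly convex [5], so a concave inverse metric gives a convex energy. This mechanism underlies dynamic optimal transport and its variants with concave mobility [6, 7]. Convexity also gives uniqueness of minimizing harmonic maps into a hemisphere [8], and Cao [9] gives a convexity criterion, in a chosen coordinate, for a reduced energy with one scalar unknown. Closest to Theorem 2 is the work of Zeidan and Clarke [10, 11], which relates Jacobi's condition to convexity after a canonical transformation. That transformation modifies the integrand, whereas we may only change coordinates. We are not aware of earlier existence or nonexistence results for general metrics in this setting.

**Negative curvature** is known to obstruct accelerated methods [12] and good barrier functions [13]. Theorem 5 is an obstruction in the same spirit, concerning reparametrization.

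## 3 Convex charts

We first identify the condition on the chart. The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) below are the classical mechanism just mentioned.

**Proposition 1.** *For any chart and any data in it, the following are equivalent:*

1. *(i) $H$ is concave, that is, $H_{\xi\xi}\preceq0$ for all $\xi$;*
2. *(ii) $L$ is jointly convex on $\Omega\times\mathbb R^d$;*
3. *(iii) $E_T$ is convex for every $T$.*

*In that case $E_T$ and $\mathcal E$ each have at most one stationary point, which is the minimizer over the chart. If a Fréchet mean and minimizing geodesics from the data to it lie in the chart, then $E_T$ has a minimizer for large $T$, and its end point converges to that mean.*

*Proof.* See Appendix A.1. ∎

We call such a chart a **convex chart**. The optimality conditions solved by *GEORCE-FM* are sufficient in a convex chart.

It is remarked in [1] that convexity of $u^\top G(x)u$ in $x$ alone gives sufficiency. Joint convexity cannot be weakened in this way. On the paraboloid, $G=I+4xx^\top$ is convex in $x$. For the data $(\pm a,0)$, the meridian through the vertex is stationary for $\mathcal E$ and has length greater than $2a^2$. Half a parallel has length $\pi a$, which is shorter when $a\ge\pi/2$.

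For two data points, a stationary configuration is a single geodesic segment. This case has a complete answer.

**Theorem 2 (Existence).** *A nonconstant compact geodesic segment lies in a convex chart if and only if it is injective and has no conjugate points. In particular, every point of every Riemannian manifold lies in a convex chart.*

*Proof.* See Appendix A.2. ∎

The chart is explicit in terms of Fermi coordinates and a solution of a Riccati equation. No curvature sign or bound on the length is needed.

## 4 The size of convex charts

For more data points we need charts that are large in all directions. In this section $\mathcal M$ is complete. Call a chart *faithful* if any two of its points are joined, within the chart, by a minimizing geodesic of $\mathcal M$. Define

$$\rho(o)=\sup\{R:\ B(o,R)\text{ lies in a faithful convex chart}\}.$$

Let $\mathfrak p$ be a real vector space of Hermitian $n\times n$ matrices such that $ABA\in\mathfrak p$ whenever $A,B\in\mathfrak p$. By polarization $i\mathfrak p$ is a Lie triple system. Hence $\mathcal M_{\mathfrak p}=\{e^{iA}:A\in\mathfrak p\}$ is a symmetric space, totally geodesic in $U(n)$ with the Frobenius metric. This family includes:

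- the groups $U(n)$, $SO(n)$ and $Sp(n/2)$, and the space $U(n)/O(n)$;
- the real, complex and quaternionic Grassmannians, where $\mathfrak p$ consists of block off-diagonal matrices;
- the spheres, where $\mathfrak p$ is spanned by anticommuting Hermitian involutions.

**Theorem 3 (Compact matrix manifolds).** *On $U=\{e^{iA}:A\in\mathfrak p,\ \|A\|_{\mathrm{op}}<\pi/2\}$, the map $e^{iA}\mapsto\sin A$ is a faithful convex chart of $\mathcal M_{\mathfrak p}$. For data in $U$, every Fréchet mean and its minimizing geodesics to the data lie in $U$. Moreover, $\rho$ equals one quarter of the length of the shortest closed geodesic, and this chart attains it.*

*Proof.* See Appendix A.3. ∎

One might expect larger charts in nonpositive curvature, where the mean is always unique. The following distortion estimate prevents this.

**Lemma 4.** *Suppose that a convex chart contains $B(o,R)$, and normalize it affinely so that $o=0$ and $H(0)=I$. Then $\Omega$ contains $\{|x|<R/2\}$, and $H(x)\succeq(1-2|x|/R)I$ there. If $r=\operatorname{dist}(o,x)<R$, then*

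$$|x|\le r+\frac{r^2}{2R},\qquad \Big(1-\frac rR\Big)^2I\preceq H(x)\preceq\Big(1+\frac rR\Big)^2I.$$

**Theorem 5 (Obstructions).**

- *(a) $\rho(o)=\infty$ if and only if $\mathcal M$ is isometric to $\mathbb R^d$.*
- *(b) In hyperbolic space $\mathbb H^d$ of curvature $-1$, we have $\log(2+\sqrt3)\le\rho\le5$ for every $d$.*
- *(c) There is an absolute constant $c>0$ such that $c\le\rho\le50$ on every simply connected nonpositively curved symmetric space with minimal sectional curvature $-1$.*
- *(d) Let $a_1,a_2,a_3\in\mathbb H^2$ lie at distance $\ell>3200$ from $o$, in directions making angles $2\pi/3$. No convex chart contains the three geodesics from these points to their mean $o$.*

*The upper bounds in (a)–(c) also hold for charts that are not faithful.*

*Proof of Lemma 4 and Theorem 5.* See Appendix A.4. ∎

Thus the problem for two points in $\mathbb H^2$ can always be made convex, while the problem for three cannot.

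## 5 Extension to Finsler manifolds

Let $F$ be a Finsler metric, smooth and strongly convex away from the zero section, and put $L=F^2$. We call a chart convex if $L$ is jointly convex in it. The energies for both the forward and the backward mean are then convex. Recall that $F$ is *reversible* if $F(x,-u)=F(x,u)$.

**Theorem 6 (Finsler manifolds).**

- *(a) Every point lies in a convex chart if $d=2$, or if $F$ is a Randers metric, or if $F$ is reversible and $d\le4$.*
- *(b) For every $d\ge3$ there is a Minkowski norm $F_0$ on $\mathbb R^d$ such that, for $F(x,u)=e^{-|x|^2/2}F_0(u)$, no point near the origin lies in a convex chart. For all sufficiently large $d$, $F_0$ can be chosen reversible.*

*Proof.* See Appendices A.5 and A.6. ∎

The positive results use a cubic change of coordinates whose derivative expands the norm in every direction. For the Euclidean norm, $x\mapsto|x|^2x$ does this. From dimension three on there are norms for which no cubic map does, and we arrange that quadratic changes of coordinates cannot compensate.

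## 6 Examples

**Spheres.** The stereographic chart used in [1] has $H=\frac14(1+|x|^2)^2I$, which is nowhere concave. Theorem 3 replaces it by orthogonal projection of a hemisphere, where $H=I-xx^\top$. Eq. (1) then becomes a semidefinite program, since

$$L(x,u)\le e\iff\begin{pmatrix}e&0&u^\top\\0&1&x^\top\\u&x&I\end{pmatrix}\succeq0 .$$

**Rotations and subspaces.** On $SO(n)$ the chart is the skew-symmetric part of the matrix, and it covers all rotations whose angles are below $\pi/2$. On a Grassmannian it is the off-diagonal block of the projection matrix, and it covers all subspaces whose principal angles to a reference subspace are below $\pi/4$.

**Information geometry.** Univariate Gaussians with the Fisher–Rao metric form a plane of curvature $-1/2$, so $1.86<\rho<7.08$. Positive definite matrices with the affine-invariant metric have minimal curvature $-1/2$, so $\rho<71$ for every matrix size $n\ge2$.

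**Wind fields.** The Finsler examples in [1] are Randers metrics. They have local convex charts for every admissible wind strength.

## 7 Conclusion

The joint problem for geodesics and Fréchet means is locally a convex program on every Riemannian manifold. On the standard compact matrix manifolds it stays convex up to the limit set by closed geodesics. On nonpositively curved symmetric spaces it stays convex only at the scale of the curvature. For Finsler metrics, local convexity can fail from dimension three on.

**Limitations.** We have not found the exact value of $\rho$ for hyperbolic space, or the first dimension in which a reversible counterexample exists. The constants in Theorem 5 are not optimized. Theorem 3 does not treat all compact symmetric spaces. We make no claim about running times.

## Appendix A: Proofs and derivations

### A.1 Characterization of convex charts

Put $p=G(x)u$. Differentiating $u^\top H^{-1}u$ twice in the direction $(\xi,\eta)$ gives

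$$D^2L=2(\eta-H_\xi p)^\top G\,(\eta-H_\xi p)-p^\top H_{\xi\xi}\,p. \tag{2}$$

This proves (i)$\Leftrightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate.

Suppose that (i) fails, so $p^\top H_{\xi\xi}(x)p>0$ for some $x,\xi$ and $p=G(x)u$. For $t\ge1$, let every curve alternate between $x$ and $x+hu$, and let its variation alternate between $\xi$ and $\xi+hH_\xi p$. By Eq. (2), every step after the first contributes $-h^2p^\top H_{\xi\xi}p+O(h^3)$ to the second derivative. The first step contributes a constant. For small $h$ and then large $T$ the sum is negative, so (iii) fails.

In a convex chart, a null direction of the Hessian of $E_T$ satisfies $\xi_{t+1}-\xi_t=H_{\xi_t}p_t$ along each curve. Since $\xi_0=0$, it vanishes. For $\mathcal E$, a null direction solves the linear equation $\dot\xi=H_\xi p$ with $\xi(0)=0$, and also vanishes. Both functions are therefore strictly convex.

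Finally, let $\gamma^*$ be the configuration formed by the mean and its geodesics. The Hessian of $\mathcal E$ at $\gamma^*$ is positive definite and is a compact perturbation of a coercive form on $W^{1,2}$, so it is coercive. Hence $\mathcal E\ge\mathcal E(\gamma^*)+c\delta^2$ on the $W^{1,2}$-sphere of small radius $\delta$ about $\gamma^*$.

Piecewise linear configurations in the corresponding ball have steps of size $O(T^{-1/2})$, so $TE_T-\mathcal E\to0$ uniformly on them. The interpolants of $\gamma^*$ converge to $\gamma^*$. For large $T$, the minimum of $E_T$ over the closed ball is thus interior, and by convexity it is the minimum over the chart. Letting $\delta\to0$ proves convergence. ∎

We will use two further consequences of convexity. A geodesic in a convex chart is the unique energy minimizer among curves in the chart with the same end points. Also, if $\operatorname{dist}_U$ denotes distance measured within the chart, then $\operatorname{dist}_U^2$ is jointly convex, being a partial infimum of a convex functional.

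### A.2 Existence along a geodesic

We first compute the Hessian of any Lagrangian $L$ in new coordinates $\varphi(x)$. Put $\Theta=(D\varphi)^{-1}D^2\varphi$, so that

$$(\partial_u\Theta)(\xi,\xi)=(D\varphi)^{-1}D^3\varphi(\xi,\xi,u)-\Theta(u,\Theta(\xi,\xi)). \tag{3}$$

Let $x(s,t)=\varphi^{-1}(y+s\tilde\xi+t(\tilde u+s\tilde\eta))$, and write $\xi=x_s$, $u=x_t$, $\eta=x_{st}$ at $(0,0)$. We have $x_{ss}=-\Theta(x_s,x_s)$. Differentiating this in $t$ shows that the Hessian $\partial_s^2L(x,x_t)$ equals

$$\mathcal Q=L_{xx}(\xi,\xi)+2L_{xu}(\xi,\eta)+L_{uu}(\eta,\eta)-L_x\Theta(\xi,\xi)-L_u\big[(\partial_u\Theta)(\xi,\xi)+2\Theta(\xi,\eta)\big]. \tag{4}$$

**Necessity.** A geodesic loop has more energy than the constant curve, so a geodesic in a convex chart is injective. By A.1 its index form is positive definite on every subinterval, so it has no conjugate points.

**Sufficiency.** Parametrize the segment by arc length $t\in[0,\ell]$ and take Fermi coordinates $(t,z)$. Write vectors as $\xi=(\xi_0,\xi')$. On the axis $G=I$ and $DG=0$, and $G_{00}=1-z^\top R(t)z+O(|z|^3)$, where $R$ is the Jacobi operator.

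For small $\delta>0$, the equation $\ddot Y+(R+\delta I)Y=0$ has no conjugate points on a slightly larger interval. The matrix solution with $Y=0$ and $\dot Y=I$ at the left end of that interval is invertible on $[0,\ell]$. Then $P=\dot YY^{-1}$ is symmetric and satisfies

$$\dot P+P^2+R=-\delta I.$$

Choose $0<\varepsilon<\pi/(2\ell)$ and define

$$\varphi(t,z)=\Big(\sin\varepsilon t+\tfrac\varepsilon2\cos(\varepsilon t)\,z^\top P(t)z,\ \ \cos(\varepsilon t)\,(z-\Lambda|z|^2z)\Big).$$

On the axis, $\varphi$ is injective and $D\varphi=\cos(\varepsilon t)\operatorname{diag}(\varepsilon,I)$. So $\varphi$ is a diffeomorphism near the segment. Minimizing $\mathcal Q/2$ over $\eta$ on the axis gives

$$q_\Lambda(\xi,u)=\tfrac12u^\top G_{\xi\xi}u-\langle u,(\partial_u\Theta)(\xi,\xi)\rangle-|\Theta(\xi,\cdot)^\top u|^2.$$

By Eq. (3),

$$q_\Lambda=q_0+2\Lambda\big(|\xi'|^2|u'|^2+2\langle\xi',u'\rangle^2\big).$$

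For unit vectors $\xi$ and $u$, the added term vanishes only when $u=\pm e_0$ or $\xi=\pm e_0$. We check that $q_0>0$ in both cases.

First, $\langle e_0,\Theta(\xi,\eta)\rangle=\alpha\xi_0\eta_0+\xi'^\top P\eta'$ with $\alpha=-\varepsilon\tan\varepsilon t$. Hence

$$q_0(\xi,e_0)=-(\dot\alpha+\alpha^2)\xi_0^2-\xi'^\top(\dot P+P^2+R)\xi'=\varepsilon^2\xi_0^2+\delta|\xi'|^2>0.$$

Second, along the axis the new inverse metric is $(1-s^2)\operatorname{diag}(\varepsilon^2,I)$, where $s=\sin\varepsilon t$ is the new coordinate. Its second derivative is negative definite, so $q_0(e_0,u)>0$ by Eq. (2).

By compactness, $q_\Lambda>0$ for all $t$ and all unit $\xi,u$ once $\Lambda$ is large. By Eq. (2) and continuity, the new inverse metric is concave on a convex neighborhood of the image segment. ∎

### A.3 Compact matrix manifolds

The space $\mathfrak p$ contains all odd powers of its elements, hence all odd real functions of them. Consequently $U$ is the set of elements of $\mathcal M_{\mathfrak p}$ with spectrum in the open right half-plane. The chart has image $\Omega=\{S\in\mathfrak p:\|S\|_{\mathrm{op}}<1\}$ and inverse $V(S)=\sqrt{I-S^2}+iS$.

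**Convexity.** On the Hilbert space of $n\times n$ matrices, let $\mathbf A$ be left multiplication by $S$ and $\mathbf B$ right multiplication by $S'$. These are commuting Hermitian operators, and

$$\|V(S)-V(S')\|_F^2=2n-2\langle I,\Phi I\rangle,\qquad \Phi=\mathbf A\mathbf B+\sqrt{1-\mathbf A^2}\sqrt{1-\mathbf B^2}.$$

For commuting positive definite $X$ and $Y$, the operator $\sqrt{XY}$ is the largest Hermitian $Z$ with $\left(\begin{smallmatrix}X&Z\\Z&Y\end{smallmatrix}\right)\succeq0$ [5]. Taking a Schur complement, $\Phi$ is the largest Hermitian $W$ with

$$\begin{pmatrix}1&\mathbf A&\mathbf B\\\mathbf A&1&W\\\mathbf B&W&1\end{pmatrix}\succeq0.$$

This matrix is affine in $(S,S',W)$, so $\Phi$ is concave in $(S,S')$. It follows that $L(S,u)=\lim_{h\to0}h^{-2}\|V(S+hu)-V(S)\|_F^2$ is jointly convex.

**Minimizers stay in $U$.** Let the data have spectra in the arc $\mathcal A=\{e^{i\theta}:|\theta|\le\theta_0\}$, with $0<\theta_0<\pi/2$. Choose a smooth, odd, $2\pi$-periodic function $h$ with $|h|<\pi/2$, such that $h(\theta)=\theta$ for $|\theta|\le\theta_0$ and $|h'|<1$ for $\theta_0<|\theta|\le\pi$. The map $f(e^{iA})=e^{ih(A)}$ sends $\mathcal M_{\mathfrak p}$ into $U$ and fixes the data.

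In an eigenbasis of $V$, the derivative of $f$ multiplies each entry of $\dot V$ by the divided difference of $f$ at the two corresponding eigenvalues. These factors have modulus at most one, and strictly less than one unless both eigenvalues lie in $\mathcal A$.

Applying $f$ cannot lower the energy of a minimizing configuration. So along each of its curves, all entries of $\dot V$ involving an eigenvalue outside $\mathcal A$ vanish. If $\chi\ge0$ is smooth on the circle and vanishes exactly on $\mathcal A$, then $\operatorname{tr}\chi(V(t))$ is constant. It is zero at the data point, so the curve stays in $U$. The same argument applies to a minimizing geodesic between two points of $U$, which proves faithfulness.

**The radius.** Let $m=\min\{\|A\|_F:A\in\mathfrak p,\ \|A\|_{\mathrm{op}}=1\}$. Geodesics from $I$ have the form $e^{itA}$. Hence $B(I,\pi m/2)\subseteq U$, and closed geodesics have length at least $2\pi m$. A minimizing $A$ has spectrum in $\{0,\pm1\}$, since other eigenvalues could be removed by an odd function. It therefore generates a closed geodesic of length $2\pi m$.

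A convex chart containing a ball about $I$ of larger radius contains more than half of this closed geodesic. That arc minimizes length within the chart, but not in $\mathcal M_{\mathfrak p}$. Such a chart is not faithful, so $\rho=\pi m/2$. ∎

### A.4 Obstructions

**Lemma 4.** Concavity and positivity give

$$H(tx)\succeq(1-t)I\qquad(x\in\overline\Omega,\ 0\le t<1). \tag{5}$$

For $x\in\partial\Omega$, the segment $[0,x)$ thus has Riemannian length at most $2|x|$. It leaves every compact subset of $U$, so its length is at least $R$. Hence $\Omega\supseteq\{|x|<R/2\}$, and Eq. (5) gives the first lower bound.

Writing $0$ as a convex combination of $x$ and an opposite point of norm almost $R/2$ gives $H(x)\preceq(1+2|x|/R)I$ on $\Omega$. Integrating along a minimizing geodesic from $o$ to $x$, we get

$$r\ge\int_0^{|x|}(1+2s/R)^{-1/2}\,\mathrm ds,\qquad\text{that is,}\qquad 1+\frac{2|x|}R\le\Big(1+\frac rR\Big)^2.$$

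This proves both upper bounds. Applying the upper bound for $H$ with center $x$ and radius $R-r$ gives $H(0)\preceq\big(\tfrac R{R-r}\big)^2H(x)$, which is the remaining inequality. ∎

**Part (a).** Suppose there are normalized convex charts with $R\to\infty$. On any fixed ball, the ratio of Riemannian distance to coordinate distance tends uniformly to one. This follows by applying Lemma 4 along minimizing geodesics and along coordinate segments. By Arzelà–Ascoli, a subsequence of the charts converges to a distance-preserving map $\mathcal M\to\mathbb R^d$. Its image is open by invariance of domain and closed by completeness, so it is an isometry. The converse is clear.

**Part (b).** The Poincaré ball has $H=\frac14(1-|x|^2)^2I$, which is concave for $|x|^2<1/3$. This set is a geodesic ball of radius $\log(2+\sqrt3)$, and the chart on it is faithful.

Conversely, let a normalized convex chart contain $B(o,R)$. For $r<R$, the ball $B(o,r)$ is a sublevel set of $\operatorname{dist}_U^2(o,\cdot)$, so it is convex in the chart. It lies in the Euclidean ball of radius $r+r^2/(2R)$. Euclidean surface area is monotone under inclusion of convex bodies, and Lemma 4 compares Riemannian with Euclidean area. Taking $(d-1)$-th roots gives

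$$\sinh r\le\frac{r+r^2/(2R)}{1-r/R}.$$

For $R=5$ and $r=3$ this reads $10.01\ldots\le9.75$, which is false.

**Part (c).** The minimal curvature is attained on a totally geodesic hyperbolic plane through $o$ (by duality from [14, Ch. VII, §11]). In this plane take three points at distance $2$ from $o$, at angles $2\pi/3$. Their mutual distance $s$ satisfies $\sinh(s/2)=\frac{\sqrt3}2\sinh2$, so $s\ge4+\log\frac34>3.71$.

If $R=50$, Lemma 4 places the points in the Euclidean ball of radius $2.04$. Two of them are then at Euclidean distance at most $2.04\sqrt3$. The segment between these two has Riemannian length at most $2.04\sqrt3/\sqrt{1-4.08/50}<3.69$, a contradiction.

For the lower bound, the inverse metric in normal coordinates is $h(\mathsf R(z))$. Here $h(s)=s/\sinh^2\sqrt s$, and $\mathsf R(z)$ is minus the Jacobi operator, which is quadratic in $z$ and satisfies $0\preceq\mathsf R(z)\preceq|z|^2I$. Substitute $z=x+|x|^2x$ and put $Q=|x|^2I+2xx^\top$. Then

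$$H(x)=(I+Q)^{-1}\,h\big((1+|x|^2)^2\mathsf R(x)\big)\,(I+Q)^{-1}=I-2Q-\tfrac13\mathsf R+\cdots.$$

This is a fixed power series in three quadratic maps whose polarizations have norm at most $3$. So $H_{\xi\xi}\preceq(-4+C|x|^2)|\xi|^2I$ for $|x|\le1/10$, with $C$ absolute. We obtain a convex chart on a geodesic ball of absolute radius. It is faithful because balls in these spaces are geodesically convex.

**Part (d).** Suppose such a chart exists. The set $\Omega'=\{\operatorname{dist}_U(o,\cdot)<2\ell\}$ is convex. It is bounded, because a concave $H$ grows at most linearly. By John's theorem we can translate coordinates so that $E\subseteq\Omega'\subseteq2E$ for an open ellipse $E$ centered at $0$. Normalize so that $H(0)=I$ and $E$ has semi-axes $a\ge b$ along the first and second coordinate axes.

Concavity along the segments $[-x,x]$ and $[-x/2,x]$ gives $H\preceq2I$ on $E$ and $H\preceq3I$ on $\Omega'$. By the first bound, the chart contains a geodesic ball of radius $b/\sqrt2$, so $b\le5\sqrt2$ by (b). By the second, $\Omega'$ has Euclidean diameter at most $4\sqrt3\,\ell$, so $a\le2\sqrt3\,\ell$.

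Let $x,x'\in\Omega'$ have the same first coordinate. By Eq. (5), the polygonal path through $x$, $(1-\varepsilon)x$, $(1-\varepsilon)x'$, $x'$ has length at most $8a\sqrt\varepsilon+4b/\sqrt\varepsilon$. For $\varepsilon=b/(2a)$ this equals $\sqrt{128ab}$.

After relabeling, the first coordinate of $a_1$ lies between those of $o$ and $a_2$. So some point of the geodesic from $o$ to $a_2$ has the same first coordinate as $a_1$. Its distance from $a_1$ is at least $\ell$, because the angle at $o$ is obtuse. Thus $\ell^2\le128ab<3200\,\ell$, a contradiction. ∎

### A.5 Existence for Finsler manifolds

Work at $x=0$. For $u$ with $F(0,u)=1$ put $J=F_u(0,u)$, so that $Ju=1$. A *cubic* is a homogeneous polynomial map $c:\mathbb R^d\to\mathbb R^d$ of degree three. It suffices to find a cubic with

$$J\,Dc(\xi)\,u>0\qquad\text{for all such }u\text{ and all }\xi\ne0. \tag{6}$$

Indeed, for $\varphi(x)=x-\Lambda c(x)$, Eq. (4) at the origin becomes

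$$L_{xx}(\xi,\xi)+2L_{xu}(\xi,\eta)+L_{uu}(\eta,\eta)+4\Lambda\,J\,Dc(\xi)u.$$

For large $\Lambda$ this is positive definite, uniformly in $u$. By continuity and homogeneity, $L$ is jointly convex over a small ball in the new coordinates.

**Surfaces and Randers metrics.** In both cases there are linear coordinates $u=(u_1,u')$ in which $J=(J_1,\lambda u')$, with $\lambda=\lambda(u)$ positive and bounded. For a Randers norm $|u|+bu_1$, we have $\lambda=1/|u|$. For $d=2$, let $e_1$ maximize $F(0,-u)/F(0,u)$. The covectors $F_u(0,\pm e_1)$ then have the same kernel, and we let $e_2$ span it. Now $F_{u_2}$ vanishes on the first axis, and $F_{u_2u_2}>0$ when $u_1\ne0$, while $J_2u_2=1$ when $u_1=0$. This gives the claim.

Take

$$c(x)=\big(\tfrac13x_1^3+\varepsilon x_1|x'|^2,\ \ x_1^2x'+k|x'|^2x'\big).$$

For $\varepsilon=0$,

$$J\,Dc(\xi)u\ge\xi_1^2+2\lambda\xi_1u_1\langle u',\xi'\rangle+k\lambda|\xi'|^2|u'|^2\ge\tfrac12\xi_1^2+\lambda(k-2\lambda u_1^2)|\xi'|^2|u'|^2.$$

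For large $k$ this is nonnegative, and vanishes only if $\xi_1=0$ and $u'=0$. At those points the coefficient of $\varepsilon$ is $|\xi'|^2>0$. Compactness gives Eq. (6) for small $\varepsilon>0$.

**Reversible metrics with $d\le4$.** By John's theorem we may assume that the unit ball of $F(0,\cdot)$ lies between the Euclidean balls of radii $1$ and $2$. Then $|J|\le1$ and $|u|\le2$. If $|u|=2$, then $J$ is parallel to $u$ and $|J||u|=1$. So $|J||u|<2$ in all cases. For $c(x)=|x|^2x$ we get

$$J\,Dc(\xi)u=|\xi|^2+2\langle\xi,u\rangle J\xi\ge(2-|J||u|)\,|\xi|^2>0.\qquad∎$$

### A.6 Nonexistence for Finsler manifolds

A *certificate* is a finite family of vectors $u_a$, covectors $J_a$ and bases $\xi_{a1},\dots,\xi_{ad}$ of $\mathbb R^d$ with the following properties:

- $J_au_a=1$, and $J_au_b<1$ for $a\neq b$.
- The polyhedron $\bigcap_a\{J_a\le1\}$ is bounded, and some $d+1$ of the $J_a$ are in general position.
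- For every symmetric trilinear map $B$ with values in $\mathbb R^d$,

$$\sum_{a,k}J_aB(\xi_{ak},\xi_{ak},u_a)=0. \tag{7}$$

**Step 1: a certificate gives a counterexample.** Put $f_a(u)=J_au-1+\delta|u-u_a|^2$ for small $\delta>0$. Let $f$ be a smooth regularized maximum of the $f_a$ that equals $f_a$ near each $u_a$ and has $f(0)<0$. It is strongly convex, so $\{f\le0\}$ is the unit ball of a Minkowski norm $F_0$. At $u_a$ we have $DF_0=J_a$, and $D^2(F_0^2)(\eta,\eta)=4\delta|\eta|^2$ for $\eta\in\ker J_a$.

Let $L=e^{-|x|^2}F_0^2$, and suppose that $\varphi$ is a convex chart around $x$. For $u=u_a$ and $\eta\in\ker J_a$, Eq. (4) gives

$$0\le-2|\xi|^2+4\langle x,\xi\rangle^2+2\langle x,\Theta(\xi,\xi)\rangle-2J_a(\partial_{u_a}\Theta)(\xi,\xi)+4\delta|\eta|^2-4J_a\Theta(\xi,\eta).$$

Set $\xi=\xi_{ak}$, and let $\beta_{ak}$ be the restriction of $J_a\Theta(\xi_{ak},\cdot)$ to $\ker J_a$. Minimize over $\eta$ and sum over $a$ and $k$. The third derivatives of $\varphi$ cancel by Eqs. (3) and (7), which leaves

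$$0\le-2\sum|\xi_{ak}|^2+C|x|^2+C|\Theta|^2-\delta^{-1}\sum|\beta_{ak}|^2. \tag{8}$$

Here $C$ depends only on the certificate.

If all $\beta_{ak}$ vanish, then every $J_a$ is a left eigenvector of every $\Theta(\xi,\cdot)$. By general position, $\Theta(\xi,\eta)=\alpha(\xi)\eta$ for a linear form $\alpha$, and symmetry forces $\Theta=0$. Hence $\sum|\beta_{ak}|^2\ge c_0|\Theta|^2$, with $c_0>0$ depending only on the certificate. For $\delta<c_0/C$ and small $|x|$, Eq. (8) is false.

**Step 2: a convex body with no accretive cubic.** Call a cubic $c$ *accretive* for a compact convex set $K$ if $e^{-tDc(\xi)}K\subseteq K$ for all $\xi$ and all $t\ge0$. This condition is closed under limits of $c$ and Hausdorff limits of $K$.

Let $d\ge3$, and suppose that a cubic on $\mathbb R^{d-1}$ is accretive for every centered ellipsoid. Degenerating the ellipsoids to segments shows that $Dc(\xi)$ preserves every line, so $Dc=\lambda I$. As $d-1\ge2$, symmetry of second derivatives makes $\lambda$ constant, so $c=0$. By compactness of the unit sphere of cubics, there are centered ellipsoids $S_1,\dots,S_m\subset\mathbb R^{d-1}$, with $m\ge2$, that have no common nonzero accretive cubic.

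Put $h_j=\Lambda^{2j}-\Lambda^2$ and

$$K_0=\operatorname{conv}\bigcup_{j=1}^m\{h_j\}\times\Lambda^jS_j.$$

Let $s_j$ be the support function of $S_j$. The piecewise linear interpolation of $\Lambda^js_j$ at the heights $h_j$ has slopes $\Lambda^{-j-1}(s_{j+1}+o(1))$, so it is concave for large $\Lambda$. The slice of $K_0$ at height $h_j$ is then exactly $\Lambda^jS_j$. We also take $\Lambda$ so large that no translate of the second slice fits in the first.

Let $c=(c_1,c')$ be accretive for $K_0$. We show that $c=0$.

1. The bottom face is a neighborhood of $0$ in $\{x_1=0\}$, and it must stay in $\{x_1\ge0\}$. Hence $\partial_{x'}c_1=0$, so $c_1=\alpha x_1^3$.
2. For $\xi_1=0$, the flow therefore preserves heights and maps each slice affinely into itself. The slices at heights $h_j$ are centrally symmetric, so the linear part of this map also preserves them. Thus $c'(0,\cdot)$ is accretive for every $S_j$, and it vanishes.
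3. For $\xi_1=0$, the flow now translates the second slice with velocity $-h_2\,\partial_1c'(\xi)$, which must be zero. So $c'=x_1^2Ax'+x_1^3v$ for a matrix $A$ and a vector $v$.
4. As $\xi_1\downarrow0$, the matrix $Dc(\xi)/\xi_1$ converges to a generator that translates the second slice with velocity $-2h_2A\xi'$. Hence $A=0$.
5. We are left with $c=x_1^3w$, where $w=(\alpha,v)$. If $\alpha\le0$ and $w\ne0$, the flow has unbounded orbits starting in $K_0$. If $\alpha>0$, it converges to the projection along $w$ onto $\{x_1=0\}$, which translates the second slice into the first. Both cases are impossible.

**Step 3: a certificate for every $d\ge3$.** Take a smooth, strongly convex body $K$ with $0$ in its interior, sufficiently close to $K_0$. By closedness and compactness, it has no nonzero accretive cubic. For such a body, accretivity is the non-strict version of Eq. (6).

By compactness again, there are finitely many distinct $u_a\in\partial K$, with normalized supporting covectors $J_a$, such that no nonzero cubic makes all the quadratic forms $\xi\mapsto J_aDc(\xi)u_a$ positive semidefinite. Adding boundary points if necessary, we obtain the first two properties of a certificate.

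The tuples of these forms make up a linear space that meets the product of the semidefinite cones only in $0$. By separation, this space is orthogonal to a tuple of positive definite matrices $M_a$. Writing $M_a=\sum_k\xi_{ak}\xi_{ak}^\top$ gives Eq. (7).

**Step 4: a symmetric certificate for large $d$.** Identify covectors with vectors, and fix $u,J$ with $|u|=1$, $|J|=3$ and $\langle J,u\rangle=1$. The form $|\xi|^2+2\langle\xi,u\rangle\langle J,\xi\rangle$ is indefinite, so its values on some basis $\xi_1,\dots,\xi_d$ sum to zero. For a cubic $c$, define

$$\psi_c(g)=\sum_k\langle gJ,\,Dc(g\xi_k)\,gu\rangle,\qquad g\in O(d).$$

The average of $g^{-1}c(gx)$ over $O(d)$ is a multiple of $|x|^2x$. Hence $\psi_c$ has mean zero for Haar probability measure.

These functions form a left-invariant space of dimension $D\le d^4$. The squares of an orthonormal basis of this space sum to the constant $D$, so

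$$\|\psi\|_\infty^2\le D\|\psi\|_2^2\le D\|\psi\|_\infty\|\psi\|_1.$$

Every nonzero $\psi_c$ is therefore negative on a set of measure at least $1/(2D)$. The family of these sets has VC dimension at most $D$.

The $\varepsilon$-net theorem [15] says that, for a family of VC dimension at most $D$, a random sample of size $O(\frac D\varepsilon\log\frac D\varepsilon)$ meets every member of measure at least $\varepsilon$ with probability at least $1/2$. Take such a sample $(g_a)$ with $\varepsilon=1/(2D)$. On this event, separation gives weights $\omega_a>0$ with $\sum_a\omega_a\psi_c(g_a)=0$ for all $c$.

For $a\ne b$, concentration on the sphere bounds the probability of $|\langle g_aJ,g_bu\rangle|\ge1$ by $2e^{-d/18}$. The sample size is polynomial in $d$, so for large $d$ some sample as above avoids all these events. General position holds almost surely. The pairs $\pm(g_au,g_aJ)$, with bases $\sqrt{\omega_a}\,g_a\xi_k$, then form a certificate invariant under change of sign. Step 1, with a permutation-symmetric regularized maximum, gives a reversible $F_0$. ∎
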